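# A Sharp Precision Threshold for Record Exposure in Federated Tabular Data Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The FITS protocol of Cao, Zhang and Bi (2026) synthesizes tabular data from kernel-weighted aggregates, so no client uploads a record. We ask how many digits these aggregates can carry before they expose individual records, and which records are exposed first. Let a client hold $m$ records from a density $f$ on $[0,1]^D$, use bandwidth $w$, and round its uploads to multiples of $e^{-b}$. In a range of bandwidths that includes the usual choice for $D\ge4$, a record at $y$ has the sharp threshold
$$b^*(y)=2\pi^2w^2\big(Dmf(y)/\omega_D\big)^{2/D},$$
where $\omega_D$ is the volume of the unit ball. To leading order, the information leaked about a record $X_1$ is $D\,\mathbb E(b-b^*(X_1))_+$. No adaptive server learns more. A server that follows the protocol learns this much, even when it generates only $o(m)$ synthetic records. We also determine the optimal power of membership inference at exponentially small false-positive rates, and show that the records themselves can be recovered above $4D^{-2/D}b^*$.

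## 1 Introduction

Federated synthesis lets several data holders produce a common artificial table without pooling their records. In FITS (Cao et al., 2026), the server builds each synthetic record one coordinate at a time. It sends the current prefix to the clients and obtains a local linear estimate of the next conditional CDF in two rounds. Each upload is a many-to-one function of the local data. A full run, however, produces many uploads, all computed from the same Gaussian blur of the client's records. Blurring damps fine detail without removing it, so the protection it gives depends on numerical precision.

Three lines of work bear on this question.

(i) *Reconstruction from queries.* Dinur and Nissim (2003) found a noise threshold for subset-sum queries. Closest to our setting, Barzilai et al. (2025) prove that more than $m(D+2)$ random queries to a kernel model determine its training points. Their theorem requires exact answers.

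(ii) *Reconstruction under differential privacy.* Cairney-Leeming et al. (2026) locate the order of the critical privacy budget for an attacker who knows every other record. Here the other records are unknown, and they are what hides the target.

(iii) *Super-resolution.* Point sources can be recovered from a blur under a separation condition (Candès and Fernandez-Granda, 2014), or without one when they are positive (Schiebinger et al., 2018; Kurmanbek and Robeva, 2022). For $m$ generic points, García et al. (2018) certify uniqueness from about $2^Dm$ exact moments. These results do not identify the critical noise level for a growing random sample.

Our contributions are as follows.

On the methodological side, we show that the local linear uploads can be inverted at almost no cost in precision. The synthetic prefixes of an ordinary run supply enough query points.

On the theoretical side, we find the critical precision with its constant and its dependence on the local density. Records in sparse regions are exposed first. Past the threshold, each further digit of the uploads reveals one further digit of every coordinate, up to a short list of candidates. The threshold corresponds to $Dm$ visible Fourier modes. Comparing modes with degrees of freedom is a familiar heuristic (Uche et al., 2004). We prove that it remains exact under noise and holds record by record. To our knowledge this is also the first sharp noise threshold for localizing a dense random sample from its Gaussian blur.

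Section 2 describes the protocol, Section 3 the decoder, and Section 4 the results. Section 5 concludes. The appendices contain all proofs.

## 2 Background

### 2.1 Federated setup and notation

The table has $D\ge2$ continuous columns, and $d=D-1$. All $M$ records are i.i.d. with density $f$ on $[0,1]^D$. We study one client, which holds $X_1,\dots,X_m$. Entropy $H$, differential entropy $h$ and mutual information $I$ are in nats. Set
$$K=m^{1/D},\qquad \Lambda=2\pi^2w^2(Dm/\omega_D)^{2/D}\asymp w^2K^2,\qquad b^*(y)=\Lambda f(y)^{2/D}.$$
We write $\mathrm{poly}$ for a factor bounded by a fixed power of $m$. A quantity is *negligible* if it is $O(e^{-C\Lambda})$ for every $C$.

### 2.2 The uploads of FITS

We use the Gaussian scheme with one common bandwidth, no ridge term and no client-side rescaling. Let $\kappa(u)=e^{-|u|^2/(2w^2)}$ and let $\Phi$ be the standard normal CDF. At step $j$, the server sends a prefix $x\in\mathbb R^{j-1}$. With $U_i=(1,X_{i,<j}-x)$, the client uploads
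$$S_j(x)=\sum_i\kappa(X_{i,<j}-x)\,U_iU_i^\top,\qquad F_j(z\mid x)=\sum_i\kappa(X_{i,<j}-x)\,q^\top U_i\,\Phi\Big(\frac{z-X_{ij}}w\Big).$$
The vector $q=(q_0,q_{1:j-1})$ is broadcast between the two rounds. It is the first row of the inverse of the sum of all clients' matrices $S_j(x)$. For $j=1$ it is $1/M$.

The server sums the values $F_j$ on the grid $z\in\{0,1/L,\dots,1\}$. It clips the sum to $[0,1]$, isotonizes it by running maximum or least squares, and rescales its last value to one. It then samples the next coordinate from the linear interpolant. A run produces $B$ synthetic records.

Writing $y=(x,z)$, define
$$G(y)=\sum_i\kappa(y-X_i),\qquad \Gamma(x,z)=\sum_i\kappa(x-X_{i,<D})\,\Phi\Big(\frac{z-X_{iD}}w\Big).$$
Then
$$F_D=q_0\Gamma+w^2q_{1:d}\cdot\nabla_x\Gamma,\qquad \partial_z\Gamma=G/(w\sqrt{2\pi}).\tag{1}$$

### 2.3 Precision and servers

FITS does not prescribe a number format. We use unbiased fixed-point rounding: a scalar $t$ is sent as $e^{-b}\lfloor e^bt+V\rfloor$, where $V$ is a fresh private uniform variable on $[0,1]$.

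Fix a constant $A$. The client uploads at most $m^A$ scalars and declines broadcasts with $|q|>m^A$. An *admissible* server may choose prefixes, grids and broadcasts adaptively within these limits. It may know $f$ and all other clients' data. An *honest* server is an admissible one that follows Section 2.2. The server's entire view is denoted by $T$.

## 3 The Proposed Method

Let $b=\beta\Lambda$, and define the *exposure*
$$s^*(y)=\big(\beta-f(y)^{2/D}\big)_+=(b-b^*(y))_+/\Lambda .$$

### 3.1 Boxes and a reference experiment

Partition $[0,1]^D$ into cubes of a small side $\rho$, with $1/\rho$ an integer. On a cube $\mathcal C$, put
$$s=\Big(\beta-\big((1+\sqrt\rho)\max_{\mathcal C}f\big)^{2/D}\Big)_+,\qquad\text{so that}\quad s\le s^*\le s+O(\sqrt\rho).\tag{2}$$
Cut each cube into $\lceil e^{s\Lambda}\rceil^D$ equal boxes, and let $Q_i$ be the box containing $X_i$.

Let $\mathcal N$ be the cubic lattice of spacing $\delta/(\sqrt DK)$, where $\delta$ is the constant in Lemma A.1. For $n$ i.i.d. records with mixture $G_n$, a region $\Omega$ and a precision $b'$, the *reference experiment* is
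$$Y_n=\big(G_n(y)+e^{-b'}V_y\big)_{y\in\mathcal N\cap\Omega},$$
with $V_y$ i.i.d. uniform on $[-1,1]$. For a large constant $A'$, we use two versions:

- $Y^+$ has $\Omega=[-1,2]^D$ and $b'=b+A'\log m$.
- $Y^-$ has $\Omega=[\rho/2,1-\rho/2]^D$ and $b'=b-A'\log m$.

Both have $O(m)$ coordinates.

### 3.2 The decoder

**Algorithm 1** (run after an honest execution).

1. Choose any table $\tilde X\in([0,1]^D)^m$ that reproduces every uploaded value of $F_D$ within $e^{-b}$. The true table qualifies.
2. Generate $Y^-_m$ from $\tilde X$ in place of $X$.
3. Treat the result as a draw of the true $Y_m^-$. List every box whose posterior probability of being $Q_1$ is at least $e^{-\rho^{1/4}\Lambda}$.

We make no claim about its running time.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1.** The density $f$ is Lipschitz and bounded away from zero on $[0,1]^D$, and $M\le m^A$.

**Assumption 2.** As $m\to\infty$, $\Lambda/\log m\to\infty$ and $w^2\Lambda\to0$. The precision is $b=\beta\Lambda$ for a fixed $\beta>0$.

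**Assumption 3** (honest runs only). $L/m^{1/D}\to\infty$ and $B/(m^{1-1/D}\log m)\to\infty$.

When $M\asymp m$, the bandwidth used by Cao et al. at the last step is $w\asymp m^{-1/(D+3)}$. It meets the conditions of Assumption 2 for every $D\ge4$, with $\Lambda\asymp m^{6/(D(D+3))}$.

### 4.2 Information leaked about one record

**Theorem 4.1 (Information formula).** *Under Assumptions 1–2, every admissible server satisfies*
$$I(X_1;T)\le D\,\mathbb E\big(b-b^*(X_1)\big)_++o(\Lambda).$$
*Under Assumption 3, the honest server attains equality.*

We outline the argument, which is given in Appendix B. The transcript lies between the two reference experiments. In those experiments, frequency $\xi$ is seen with precision $b-2\pi^2w^2|\xi|^2$. Since $n$ records have $Dn$ degrees of freedom, only the $Dn$ best frequencies should contribute to the total information. We prove this with a counting bound and a Jacobian bound. The total information is concave in $n$, and its increment is the information about one record. That increment comes from the last $D$ frequencies used, whose damping exponent is $b^*$.

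**Remark 4.1.** Assumption 3 allows $B=o(m)$. It is also nearly necessary in the product $BL$. Independence of the records gives $mI(X_1;T)\le I(X_1,\dots,X_m;T)=O(BL\Lambda)$, so the leakage is $o(\Lambda)$ when $BL=o(m)$.

### 4.3 Which records are exposed

**Theorem 4.2 (Record-wise threshold).** *Let Assumptions 1–2 hold.*

*(i) Under Assumption 3, the honest server can output a list $\mathcal L$ of $e^{o(\Lambda)}$ points such that, with probability $1-o(1)$,*
$$\operatorname{dist}(X_1,\mathcal L)\le\exp\{-(b-b^*(X_1))_++o(\Lambda)\}.$$

*(ii) Fix $\sigma>\tau>0$. If an admissible server outputs a set $\mathcal A(T)$ whose volume is always at most $e^{-D\sigma\Lambda}$, then*
$$\mathbb P\big(X_1\in\mathcal A(T),\ s^*(X_1)\le\sigma-\tau\big)\to0 .$$

A membership test is a set $\mathcal A(T)$. Its false-positive rate is $\int_{\mathcal A(T)}f$, and its power is $\mathbb P(X_1\in\mathcal A(T))$. Carlini et al. (2022) advocate judging such tests at low false-positive rates.

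**Corollary 4.1 (Optimal power).** *Let Assumptions 1–3 hold, and let $\sigma>0$ satisfy $\mathbb P(f(X_1)^{2/D}=\beta-\sigma)=0$. Among tests whose false-positive rate is always at most $e^{-D\sigma\Lambda}$, the optimal power tends to*
$$\mathbb P\big(f(X_1)^{2/D}<\beta-\sigma\big).$$
*The limit is the same for the honest server and for the best admissible server.*

### 4.4 Precision well above or below the threshold

The list in Theorem 4.2 may have more than $m$ entries. At a constant multiple of the threshold, the fitted table itself suffices.

**Theorem 4.3 (Reconstruction).** *Let Assumptions 1–3 hold, and let $\tilde X$ come from step 1 of Algorithm 1. For every $\tau>0$,*
$$\mathbb P\Big(b\ge4D^{-2/D}b^*(X_1)+\tau\Lambda\ \text{ and }\ \min_j|\tilde X_j-X_1|>e^{-\tau\Lambda/3}\Big)\to0 .$$

Far below the threshold, the leakage vanishes.

**Proposition 4.1 (Low precision).** *Replace $b=\beta\Lambda$ in Assumption 2 by $\log m\le b\le\Lambda$. Then every admissible server satisfies $I(X_1;T)\le Cb^{1+D/2}/(mw^D)$.*

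For example, take $w\asymp m^{-1/(D+3)}$ and $b=C'\log m$. Rounding changes each aggregate by at most $m^{A-C'}$, while $I(X_1;T)=O\big((\log m)^{1+D/2}m^{-3/(D+3)}\big)$.

## 5 Conclusion

Whether the uploads of FITS expose a record is decided by comparing their precision with $b^*$, which depends on the density at that record. A deviating server gains nothing, to leading order, over an honest one.

The results have limits. They are asymptotic, and $\Lambda$ grows slowly in high dimension, so they give no numerical guarantee at practical sample sizes. They do not provide differential privacy, since the server does not know the client's other records. They do not cover the KNN scheme or the categorical penalties of FITS. Two questions remain open: whether the list can be reduced to $m$ entries between $b^*$ and $4D^{-2/D}b^*$, and whether the threshold can be reached in polynomial time.

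# Supplementary Materials

## A Useful tools

Constants may depend on $D,f,\beta,A$, and $m$ is large throughout. Assumption 2 implies
$$\mathrm{poly}=e^{o(\Lambda)},\qquad wK\to\infty,\qquad w^2K\to0,\qquad mw^D/\log m\to\infty .$$
Put $r=(w^2\Lambda)^{1/4}$. Then $r\to0$, and $\kappa(u)$ is negligible for $|u|\ge r$.

We use two classical facts.

- **Milnor (1964).** A real algebraic set in $\mathbb R^k$ defined by polynomials of degree at most $R$ has at most $R(2R-1)^{k-1}$ connected components.
- **Mahler (1962).** If $P$ is a nonzero Laurent polynomial with Gaussian-integer coefficients, the mean of $\log|P|$ over the unit torus is nonnegative. This follows by applying Jensen's formula to one variable at a time.

**Lemma A.1 (Sampling).** *There is $\delta>0$ with the following property. Let $g=G-\tilde G$ or $g=\Gamma-\tilde\Gamma$, for two tables of at most $2m$ points in $[0,1]^D$. Suppose that every point within distance $r$ of $y_0$ is within $\delta/K$ of some $y$ at which*
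$$|g(y)+v_y\cdot\nabla g(y)|\le\varepsilon\quad\text{for some }|v_y|\le\delta/K .$$
*Then $|\partial^\alpha g(y_0)|\le CK^{|\alpha|}(\varepsilon+e^{-3b})$ for $|\alpha|\le2$.*

*Proof.* Let $u=\kappa(\cdot-y_0)g$ and $\mu=\|u\|_\infty$. We have
$$\kappa(y-y_0)\kappa(y-t)=e^{-|y_0-t|^2/(4w^2)}\,e^{-|y-(y_0+t)/2|^2/w^2},$$
and $\Phi((z-a)/w)=(w\sqrt{2\pi})^{-1}\int_a^\infty\kappa(z-t)\,dt$. So in both cases $u$ is a signed mixture of translates of $e^{-|y|^2/w^2}$, with total mass $O(m)$. Hence $|\hat u(\xi)|\le Cmw^De^{-\pi^2w^2|\xi|^2}$.

For a large constant $C_1$, the frequencies $|\xi|>C_1K$ contribute at most $e^{-3b}$ to $u$ and its first two derivatives. Bernstein's inequality for the band-limited remainder gives
$$\|\partial^\alpha u\|_\infty\le CK^{|\alpha|}(\mu+e^{-3b}),\qquad|\alpha|\le2.\tag{3}$$

Suppose $\mu>e^{-3b}$. Since $|g|\le4m$, the maximum of $|u|$ is attained within $Cw\sqrt\Lambda\le r$ of $y_0$. Take $y$ as in the hypothesis, within $\delta/K$ of the maximizer. By (3), $|u(y)|\ge(1-C\delta)\mu$. Also
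$$\kappa(y-y_0)\nabla g(y)=\nabla u(y)+u(y)(y-y_0)/w^2$$
has norm at most $CK\mu$. The hypothesis therefore gives $|u(y)|\le\varepsilon+C\delta\mu$. For small $\delta$, this yields $\mu\le2\varepsilon$.

In either case $\mu\le2\varepsilon+e^{-3b}$. The claim follows from (3) and $w^{-2}\le K^2$. ∎

The next lemma is a covering bound of Vitushkin type (see Yomdin and Comte, 2004). We prove it because we need its dependence on the dimension.

**Lemma A.2 (Counting).** *Let $F:\mathbb T^p\to\mathbb R^N$ have coordinates that are polynomials of degree at most $R\ge2$ in the $2p$ sines and cosines. For each $j$, fix $M_j$ consecutive integers. The number of values of $\lfloor F\rfloor$ in the product of these ranges is at most*
$$8^N(2R)^{2p}\max_{|\mathcal I|\le p}\prod_{j\in\mathcal I}(M_j+2).$$

*Proof.* If $|\mathcal I|>p$, the set $F_{\mathcal I}(\mathbb T^p)$ is Lebesgue-null. So there is $\theta\in(0,1)^N$ such that $F'=F+\theta$ never has more than $p$ integer coordinates. Each value of $\lfloor F'\rfloor$ is compatible with at most $2^N$ values of $\lfloor F\rfloor$. It remains to count the closed unit cubes in the relevant range that meet the image of $F'$.

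For such a cube, choose a face of minimal dimension that meets the image. This face fixes the coordinates in some set $\mathcal I$ at integers $a_{\mathcal I}$, and $|\mathcal I|\le p$. Some connected component of $\{F'_{\mathcal I}=a_{\mathcal I}\}$ has an image that meets the face. By minimality, this connected image avoids the relative boundary of the face, and so lies in its relative interior. Thus $\mathcal I$, $a_{\mathcal I}$ and the component determine the face.

There are at most $2^N$ sets $\mathcal I$, at most $\prod_{j\in\mathcal I}(M_j+2)$ vectors $a_{\mathcal I}$, and at most $(2R)^{2p}$ components. Each face belongs to at most $2^N$ cubes. ∎

For $u_1,\dots,u_n\in\mathbb T^D$, list the sums $\sum_i\cos(2\pi k\cdot u_i)$ and $\sum_i\sin(2\pi k\cdot u_i)$ as $c_1,c_2,\dots$. Here we take one $k$ from each pair $\pm k\in\mathbb Z^D\setminus\{0\}$, in order of increasing $|k|$. The rank argument below is a variant of the toric non-defectivity bound of Laface et al. (2020, Theorem 2.13).

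**Lemma A.3 (Entropy of Fourier sums).** *Let $u_1,\dots,u_n$ be i.i.d. uniform on $\mathbb T^D$, with $n\le2m$, and let $N\le Dn$ be even. There is $\mathcal J\subset\{1,\dots,N\}$ with $|\mathcal J|\ge N-O(K^{D-1})$ and $h(c_{\mathcal J})\ge-O(m\log m)$.*

*Proof.* The $N$ frequencies $\pm k$ involved lie in a ball of radius $R=O(K)$. A hyperplane contains at most $E=(2R+1)^{D-1}$ of them. Let $\mathcal V$ be the complex span of the corresponding monomials $z^k$, where $z_l=e^{2\pi\mathrm iu_l}$. Put $n'=\lfloor(N-E)/D\rfloor_+$.

*Rank.* We choose points $u_1,\dots,u_{n'}$ at which the $Dn'$ gradient functionals on $\mathcal V$ are independent. Suppose $i<n'$ points have been chosen. The polynomials in $\mathcal V$ whose gradients vanish at these points form a space of dimension $N-Di>E$. This space has $N-Di$ distinct leading exponents in lexicographic order. Hence it contains $P_1,\dots,P_D$ whose leading exponents $k^{(1)},\dots,k^{(D)}$ are linearly independent.

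In $\det(z_l\,\partial P_a/\partial z_l)$, the coefficient at the exponent $\sum_ak^{(a)}$ is a nonzero multiple of $\det(k^{(a)}_l)$. So this determinant is nonzero at some point of the torus. Taking that point as $u_{i+1}$ increases the rank by $D$.

Consequently, there is $\mathcal J$ of size $p=Dn'$ for which $J=\det\big(\partial c_{\mathcal J}/\partial(u_1,\dots,u_{n'})\big)$ is not identically zero.

*Entropy.* Condition on the remaining points, which cannot increase entropy. The determinant $J$ is $\pi^p$ times a Laurent polynomial with Gaussian-integer coefficients, so $\mathbb E\log|J|\ge0$. In sine and cosine variables, a fiber of $c_{\mathcal J}$ is defined by $p$ equations of degree at most $DR$ and $p$ quadrics. By Bézout's theorem, it has at most $(2DR)^p$ nondegenerate points. The change-of-variables formula gives
$$h(c_{\mathcal J})\ge\mathbb E\log|J|-p\log(2DR)\ge-O(m\log m).\qquad∎$$

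## B Proof of Theorems 4.1 and 4.2

We fix $\rho$, let $m\to\infty$, and finally let $\rho\to0$. Constants in $O(\rho)$, $O(\sqrt\rho)$ and $O(\rho^{1/4})$ do not depend on $\rho$. Other constants may.

### B.1 The queries of an honest run

**Lemma B.1.** *Under Assumptions 1–3, with probability $1-o(1)$, every table $\tilde X$ allowed in step 1 of Algorithm 1 satisfies*
$$|G-\tilde G|\le\mathrm{poly}\cdot e^{-b}\quad\text{on }[\rho/2,1-\rho/2]^D.\tag{4}$$

*Proof.* Put $\eta=\rho/4$ and $\theta=w+(\log m/(mw^d))^{1/2}$. Rounding changes each aggregate by at most $Me^{-b}$. This is smaller than every power of $1/m$ and does not affect the estimates below.

*The broadcast.* Let $f_{<j}$ be the marginal density of the prefix, and $N_x=M(w\sqrt{2\pi})^{j-1}f_{<j}(x)$. Apply Bernstein's concentration inequality on a polynomially fine net, and use the Lipschitz property of $f$. With probability $1-o(1)$, uniformly over $x\in[\eta/2,1-\eta/2]^{j-1}$, the pooled matrix $S$ satisfies
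$$\operatorname{diag}(1,w^{-1},\dots,w^{-1})\,S\,\operatorname{diag}(1,w^{-1},\dots,w^{-1})=N_x\big(\mathrm{Id}+O(\theta)\big).$$
Hence $q=N_x^{-1}(1+O(\theta),O(\theta/w))$. In particular $|q|\le1$ and $1/q_0\le\mathrm{poly}$. At the last step,
$$K\,\frac{w^2|q_{1:d}|}{q_0}=O(Kw\theta)=O\Big(w^2K+\big(w(wK)^{2-D}\log m\big)^{1/2}\Big)=o(1).\tag{5}$$

*The prefixes.* By the formula for $q$, the raw CDF estimate and its $z$-derivative are ordinary kernel averages up to an error $O(\theta)$. Since $mw^D/\log m\to\infty$, the same concentration argument gives two conclusions, uniformly over these $x$. The raw estimate converges to the true conditional CDF on $[0,1]$. Its derivative converges to the conditional density on $[\eta/4,1-\eta/4]$.

Thus each raw grid value with $z\in[\eta/2,1-\eta/2]$ lies in $(0,1)$, exceeds all earlier values, and is below all later values. Clipping and isotonizing leave these values unchanged, and rescaling can only enlarge their increments. Given the data, every last-step prefix therefore has density at least $c>0$ on $[\eta,1-\eta]^d$, whatever the rounding outcomes and the other synthetic records.

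By Assumption 3 and a union bound over $O(K^d)$ cells, the prefixes in $[\eta,1-\eta]^d$ form a $\delta/(2K)$-net of that cube with probability $1-o(1)$. Together with the grid, they give a $\delta/K$-net of $[\eta,1-\eta]^D$.

*Inversion.* Let $g=\Gamma-\tilde\Gamma$. By (1), at each point of this net,
$$|g+(w^2q_{1:d}/q_0)\cdot\nabla_xg|\le2e^{-b}/q_0 .$$
By (5), Lemma A.1 applies. It bounds $\partial_zg$, and (1) gives (4). ∎

### B.2 Comparison with the reference experiments

**Lemma B.2.** *Let $A'$ be sufficiently large.*

*(i) The view $T$ of any admissible server can be coupled with a function $\tilde T$ of $Y_m^+$ and independent randomness, so that $\mathbb P(T\ne\tilde T)\le m^{-A-4}$. Moreover, $I(X_1;T)\le I(X_1;Y_m^+)+1/m$.*

*(ii) In an honest run, the output of step 2 of Algorithm 1 can be coupled, jointly with $X$, to equal $Y_m^-$ with probability $1-o(1)$.*

*Proof.* (i) Choose a table $\tilde X$ whose mixture is within $e^{-b'}$ of $Y_m^+$ at every lattice point. Let $g=G-\tilde G$. Lemma A.1 with $v_y=0$ gives
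$$|\partial^\alpha g|\le\varepsilon\quad\text{on }[-\tfrac12,\tfrac32]^D,\qquad|\alpha|\le2,\tag{6}$$
with $\varepsilon=CK^2e^{-b'}$. Since $\varepsilon\ge e^{-1/(16w^2)}$, Gaussian decay extends this to $|\partial^\alpha g(y)|\le\mathrm{poly}\cdot\varepsilon e^{-|y|}$ on all of $\mathbb R^D$.

Every upload is obtained from $G$ by taking at most two derivatives and integrating some coordinates over lines or half-lines. The coefficients are polynomially bounded. So the unrounded uploads for $X$ and $\tilde X$ differ by at most $\mathrm{poly}\cdot\varepsilon$, for every request.

Run the server on both tables with the same other data, server randomness and rounding variables. Until the first disagreement, the requests coincide. Each scalar disagrees with conditional probability at most $\mathrm{poly}\cdot\varepsilon e^b=\mathrm{poly}\cdot m^{-A'}$, where the exponent in $\mathrm{poly}$ does not depend on $A'$. A union bound gives the coupling.

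Given the server's own inputs, $T$ takes at most $\exp(m^{A+1})$ values. Fano's inequality gives $H(T\mid\tilde T)\le1/m$, which proves the information bound.

(ii) On the event (4), the two noise vectors are shifted by at most $\mathrm{poly}\cdot e^{-b}$ in each of $O(m)$ coordinates. Their total variation distance is at most $\mathrm{poly}\cdot m^{-A'}=o(1)$. ∎

### B.3 Total information

From now on, $Y$ is either reference experiment. Define
$$\psi(\lambda,t)=D\int_0^\lambda(t-v^{2/D})_+\,dv .$$
Consider a torus of side $\rho'=\rho(1+o(1))$. The periodized mixture of a set of records has Fourier coefficients
$$(w\sqrt{2\pi}/\rho')^De^{-a(k)}\sum_ie^{-2\pi\mathrm ik\cdot X_i/\rho'},\qquad a(k)=2\pi^2w^2|k|^2/\rho'^2 .$$
Let $a_j$ be the damping exponent attached to the real sum $c_j$. Counting lattice points in a ball gives $a_j/\Lambda=(j/(Dm\rho^D))^{2/D}+o(1)$, uniformly for $j=O(m)$. If the torus holds $n_0=\lambda m\rho^D$ records with $\lambda$ bounded, then
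$$\sum_{j\le Dn_0}(t\Lambda-a_j)_+=m\Lambda\rho^D\big(\psi(\lambda,t)+o(1)\big).\tag{7}$$

**Lemma B.3.** *Let $n/m\to\nu\in[\frac12,\frac32]$. Let $Q^n$ be the boxes of $X^n$ for any function $s:[0,1]^D\to[0,\beta]$ that is constant on cubes. Then*
$$I(X^n;Y_n\mid Q^n)\le m\Lambda\Big(\int\psi(\nu f,\beta-s)+O(\rho)+o(1)\Big),\tag{8}$$
$$I(X^n;Y_n)=m\Lambda\Big(\int\psi(\nu f,\beta)+O(\rho)+o(1)\Big).\tag{9}$$

*Proof of (8).* Let the cube $\mathcal C$ contain $n_{\mathcal C}$ records, a number determined by $Q^n$. Enlarge $\mathcal C$ by $r$ on each side and regard the result as a torus. Up to negligible errors, the mixture of these records equals its periodization on the enlarged cube and vanishes outside it. Put
$$Z_{\mathcal C}=\big(\lfloor e^{b-a_j}c_j\rfloor\big)_{j:\,a_j\le2b}.$$
This vector has $O(m)$ coordinates. Together with $Q^n$, the collection $Z=(Z_{\mathcal C})$ determines $G_n$ within $\mathrm{poly}\cdot e^{-b}$. Comparing with the noise level in each coordinate of $Y_n$ gives $I(X^n;Y_n\mid Z,Q^n)=O(m\log m)$.

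Given $Q^n$, the sum $c_j$ lies in an interval of length $\mathrm{poly}\cdot e^{-s\Lambda}$. So the $j$th coordinate of $Z_{\mathcal C}$ lies in a range of $\mathrm{poly}\cdot e^{(b-s\Lambda-a_j)_+}$ consecutive integers. Lemma A.2, with $p=Dn_{\mathcal C}$ and $R=O(K)$, yields
$$H(Z_{\mathcal C}\mid Q^n)\le\mathbb E\sum_{j\le Dn_{\mathcal C}}(b-s\Lambda-a_j)_++O(m\log m).$$
Apply (7) and the law of large numbers, and sum over cubes. Replacing the average of $f$ on each cube by $f$ itself costs $O(\rho)$, because $\psi$ is Lipschitz in $\lambda$. This proves (8).

*Proof of (9).* The upper bound is (8) with $s=0$, for which $H(Q^n)=O(m)$.

For the lower bound, call a cube *interior* if it does not touch the boundary of $[0,1]^D$. Write
$$f=\sum_{\mathcal C\text{ interior}}\big(\min_{\mathcal C}f\big)\mathbf 1_{\mathcal C}+f_*,$$
where $f_*\ge0$ has mass $O(\rho)$. Give each record a latent label, $\mathcal C$ or $*$, according to this mixture, and let $\ell$ be the vector of labels. Given $\ell$, the records labeled $\mathcal C$ are independent and uniform on $\mathcal C$. We now regard $\mathcal C$ as a torus of side $\rho$, and write $n_{\mathcal C}$ for the number of these records.

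Call a record *exceptional* if it has label $*$ or lies within $r$ of a face of its cube. Let $W$ consist of $\ell$, the exceptional indices, and the exceptional positions rounded to accuracy $e^{-2b}$. Then $H(W)\le(O(\rho)+o(1))m\Lambda$.

We claim that $(Y_n,W)$ determines the periodized mixture of the records labeled $\mathcal C$ within $\mathrm{poly}\cdot e^{-b}$. By Lemma A.1, $Y_n$ determines $G_n$ on $\mathcal C$ to this accuracy. Subtract the kernels of all exceptional records, and add the periodized kernels of the exceptional records labeled $\mathcal C$. Nonexceptional records in other cubes contribute negligibly on $\mathcal C$. For those in $\mathcal C$, the kernel and its periodization differ negligibly on $\mathcal C$. This proves the claim.

Apply Lemma A.3 with the largest even $N\le Dn_{\mathcal C}$ such that $a_N\le b$, and now put $Z_{\mathcal C}=(\lfloor e^{b-a_j}c_j\rfloor)_{j\in\mathcal J}$. By the claim, each coordinate has at most $\mathrm{poly}$ possible values given $(Y_n,W)$. Thus $H(Z\mid Y_n,W)=O(m\log m)$, and
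$$I(X^n;Y_n)\ge I(Z;Y_n\mid\ell)\ge H(Z\mid\ell)-H(W)-O(m\log m).$$
The vectors $Z_{\mathcal C}$ are independent given $\ell$. The inequality $H(\lfloor V\rfloor)\ge h(V)$ and Lemma A.3 give
$$H(Z_{\mathcal C}\mid\ell)\ge\mathbb E\sum_{j\le Dn_{\mathcal C}}(b-a_j)_+-O(K^{D-1}b)-O(m\log m).$$
Summing over cubes and using (7) proves (9). ∎

### B.4 From the table to one record

We now take $s$ as in (2). The monotonicity used below is the one behind the entropy-increment argument of Kaimanovich and Vershik (1983).

**Lemma B.4.** *With $\gamma=O(\sqrt\rho)+o(1)$,*
$$I(X_1;Y_m)\le\big(D\,\mathbb Es^*(X_1)+\gamma\big)\Lambda,\qquad H(Q_1\mid Y_m)\le\gamma\Lambda,\qquad I(X_1;Y_m\mid Q_1)\le\gamma\Lambda .$$

*Proof.* The vector $Y_{n+1}$ is $Y_n$ plus an independent vector. Hence $I(X_1;Y_n)$ is nonincreasing in $n$, and $H(Q_1\mid Y_n)$ is nondecreasing. Write $I_n=I(X^n;Y_n)$. The chain rule gives $I_n-I_{n-1}=I(X_1;Y_n)$. Put $\epsilon=\sqrt\rho$.

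For $n=\lfloor(1-\epsilon)m\rfloor$, monotonicity and (9) give
$$\frac{I(X_1;Y_m)}\Lambda\le\frac{I_m-I_n}{(m-n)\Lambda}=\frac D\epsilon\int\!\!\int_{(1-\epsilon)f(y)}^{f(y)}(\beta-v^{2/D})_+\,dv\,dy+O(\rho/\epsilon)+o(1).$$
The double integral equals $\epsilon\,(\mathbb Es^*(X_1)+O(\epsilon))$. This proves the first bound.

Next take $\nu=1+\epsilon$ and $n=\lceil\nu m\rceil$. The choice (2) ensures that $\psi(\nu f,\beta)-\psi(\nu f,\beta-s)=D\nu fs$. Also
$$H(Q_1)=D\Lambda\,\mathbb Es(X_1)+O(1).\tag{10}$$
The leading terms therefore cancel when we combine (8), (9) and (10):
$$H(Q^n\mid Y_n)=nH(Q_1)-I_n+I(X^n;Y_n\mid Q^n)\le(O(\rho)+o(1))m\Lambda .$$
On the other hand,
$$H(Q^n\mid Y_n)\ge\sum_{i=1}^nH(Q_i\mid X_1,\dots,X_{i-1},Y_n)=\sum_{j=1}^nH(Q_1\mid Y_j)\ge\epsilon m\,H(Q_1\mid Y_m).$$
This proves the second bound.

The third follows from the first two, together with (2), (10) and the identity
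$$I(X_1;Y_m\mid Q_1)=I(X_1;Y_m)-H(Q_1)+H(Q_1\mid Y_m).\qquad∎$$

### B.5 Completion of the proofs

*Theorem 4.2(i).* Algorithm 1 lists at most $e^{\rho^{1/4}\Lambda}$ boxes. Apply Markov's inequality to the negative log posterior probability of $Q_1$ given $Y_m^-$. By Lemmas B.4 and B.2(ii), the list misses $Q_1$ with probability $O(\rho^{1/4})+o(1)$. By (2), this box has diameter at most $\sqrt D\exp\{-(s^*(X_1)-O(\sqrt\rho))\Lambda\}$. Output the centers of the listed boxes, and let $\rho\to0$ sufficiently slowly with $m$.

*Theorem 4.1.* The upper bound follows from Lemmas B.2(i) and B.4 on letting $\rho\to0$. For the honest server, the list just constructed and Fano's inequality give $H(Q_1\mid T)\le(O(\rho^{1/4})+o(1))\Lambda$. Equations (2) and (10) then give the matching lower bound.

*Theorem 4.2(ii).* By Lemma B.2(i), we may replace $T$ by $\tilde T$. Let
$$\mathcal E=\{X_1\in\mathcal A(\tilde T),\ s(X_1)\le\sigma-\tau\}.$$
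Since $s\le s^*$, it suffices to bound $\mathbb P(\mathcal E)$.

Let $\mathbb P'$ be the law under which $X_1$ is redrawn given $Q_1$, independently of $\tilde T$. The relative entropy of $\mathbb P$ with respect to $\mathbb P'$ is $I(X_1;\tilde T\mid Q_1)\le\gamma\Lambda$. A box with $s\le\sigma-\tau$ has volume at least $ce^{-D(\sigma-\tau)\Lambda}$, and $f$ is bounded above and below. Hence $\mathbb P'(\mathcal E)\le Ce^{-D\tau\Lambda}$. Data processing for the indicator of $\mathcal E$ gives
$$\mathbb P(\mathcal E)\le\frac{\gamma\Lambda+\log2}{\log(1/\mathbb P'(\mathcal E))}\le\frac{O(\sqrt\rho)}{\tau}+o(1).$$
Let $\rho\to0$. ∎

## C Other proofs in Section 4

### C.1 Proof of Corollary 4.1

A set's volume and its false-positive rate agree up to constant factors. Theorem 4.2(ii) therefore bounds the limiting power by $\mathbb P(s^*(X_1)\ge\sigma)$.

Conversely, fix $\tau>0$ and take the balls of radius $e^{-(\sigma+\tau/2)\Lambda}$ around the points of $\mathcal L$. Their union has false-positive rate at most $e^{-D\sigma\Lambda}$ for large $m$. Its power is at least $\mathbb P(s^*(X_1)\ge\sigma+\tau)-o(1)$. Let $\tau\to0$. ∎

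### C.2 Proof of Theorem 4.3

We use a sum-of-squares certificate, as García et al. (2018) do, and control its size with Mahler's inequality. With probability $1-O(\rho)$, the record $X_1$ lies in an interior cube $\mathcal C$ at distance at least $\rho^2$ from its faces. Condition on this event and on $\mathcal C$, which we regard as a torus.

*An interpolating polynomial.* Generate the other records in $\mathcal C$ by rejection sampling from uniform proposals. With probability $1-o(1)$, they are then contained in a set of
$$n=\big\lceil m\rho^D(\max_{\mathcal C}f+\rho)\big\rceil$$
i.i.d. uniform points that are independent of $X_1$.

Choose a radius $R$ whose ball contains $N=(1+\rho+o(1))n$ points of $\mathbb Z^D$, and put $v(u)=(e^{2\pi\mathrm ik\cdot u/\rho})_{|k|\le R}$. For i.i.d. uniform $u_1,\dots,u_N$, let $\Delta_j\le\sqrt N$ be the distance from $v(u_j)$ to the span of the earlier vectors.

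The product $\prod_j\Delta_j$ is the modulus of a determinant, which is a nonzero Laurent polynomial with integer coefficients. Hence $\sum_j\mathbb E\log\Delta_j\ge0$. By exchangeability, $\mathbb E\log\Delta_j$ is nonincreasing in $j$. It follows that
$$(N-n)\,\mathbb E\log\Delta_{n+1}\ge-n\log\sqrt N .$$
So the nonnegative variable $\log(\sqrt N/\Delta_{n+1})$ has mean $O(\log m)$. This remains true when $u_{n+1}$ is replaced by $X_1$, whose density on $\mathcal C$ is bounded.

By Markov's inequality, with probability $1-o(1)$ there is a trigonometric polynomial $p$ with frequencies $k/\rho$, $|k|\le R$, and coefficient norm $e^{o(\Lambda)}$, such that $p(X_1)=1$ and $p$ vanishes at the other records in $\mathcal C$.

*Windowed moments.* Translate so that $X_1=0$. Put $r'=w/r$, $t^2=r'^2-w^2$ and $\chi(y)=e^{-|y|^2/(2r'^2)}$. Then $r'/w\to\infty$, and $\chi$ is negligible outside every fixed neighborhood of $0$. For $\zeta=\xi r'^2/t^2$, a Gaussian integral gives
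$$\int\kappa(y-a)\,e^{-|y|^2/(2t^2)}e^{2\pi\mathrm i\zeta\cdot y}\,dy=\Big(\frac{2\pi t^2w^2}{r'^2}\Big)^{D/2}e^{-2\pi^2w^2|\xi|^2r'^2/t^2}\,\chi(a)e^{2\pi\mathrm i\xi\cdot a}.$$
Sum over both tables and apply (4). For $|\xi|\le(2R+1)/\rho$, we obtain
$$\Big|\sum_i\chi(X_i)e^{2\pi\mathrm i\xi\cdot X_i}-\sum_j\chi(\tilde X_j)e^{2\pi\mathrm i\xi\cdot\tilde X_j}\Big|\le e^{-b+2\pi^2w^2|\xi|^2+o(\Lambda)}.\tag{11}$$
In this range, $2\pi^2w^2|\xi|^2\le4D^{-2/D}b^*(X_1)+(O(\rho)+o(1))\Lambda$. Under the precision condition of the theorem, the right side of (11) is at most $e^{-(\tau-O(\rho)-o(1))\Lambda}$.

*Conclusion.* Let $\varphi(y)=\sum_l\sin^2(\pi y_l/\rho)$. Apply (11) to the Fourier expansions of $|p|^2$ and $|p|^2\varphi$. Points outside $\mathcal C$ contribute negligibly. For the true table, the two sums over $\mathcal C$ equal $1$ and $0$. For small $\rho$, therefore,
$$\sum_{\tilde X_j\in\mathcal C}(\chi|p|^2)(\tilde X_j)\ge\tfrac12,\qquad\sum_{\tilde X_j\in\mathcal C}(\chi|p|^2\varphi)(\tilde X_j)\le e^{-3\tau\Lambda/4}.$$
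So some $\tilde X_j\in\mathcal C$ has $\varphi(\tilde X_j)\le2e^{-3\tau\Lambda/4}$. Since $X_1$ is at distance at least $\rho^2$ from the faces, this forces $|\tilde X_j-X_1|\le e^{-\tau\Lambda/3}$ for large $m$. The total failure probability is $O(\rho)+o(1)$, and $\rho$ is arbitrary. ∎

### C.3 Proof of Proposition 4.1

Regard $[-1,2]^D$ as a torus of side $3$. Let $Z$ consist of the sums $c_j$ with $a_j\le C_0b$, rounded down to multiples of $e^{-C_0b}$. There are $O((\sqrt b/w)^D)$ such sums. Since $b\ge\log m$, we have $H(Z)=O(b^{1+D/2}w^{-D})$.

By the Fourier series of the periodized mixture, two tables with the same $Z$ satisfy (6) with $\varepsilon=\mathrm{poly}\cdot e^{-C_0b/2}$. The periodization error is smaller than this because $w^2b\to0$. For large $C_0$, the simulation in Lemma B.2(i) applies with $Z$ in place of $Y_m^+$, and gives $I(X_1;T)\le I(X_1;Z)+1/m$.

Finally, independence and exchangeability of the records give $mI(X_1;Z)\le I(X^m;Z)\le H(Z)$. ∎
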